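# PCA with few switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing the subspace of an online PCA algorithm is costly, because everything stored in the old coordinates must be recomputed. Kotłowski and Warmuth's analysis of Gaussian perturbations also controls this cost. For rank $k$ PCA in $\mathbb R^n$, it yields an algorithm whose regret and number of switches over $T$ trials are both $O(n^{1/4}\sqrt{kT})$. We determine how far this can be improved.

The exponent $1/4$ cannot be lowered by any algorithm whose prediction has a distribution determined by the trial number and the covariance matrix. This includes perturbations adapted to the eigensystem. We construct an algorithm outside this class that removes the dependence on $n$ entirely. With a matching lower bound, it shows that the minimax regret with $S$ switches is $\Theta(\min\{T,\sqrt{kT}+kT/S\})$ for all $n\ge 2k$. No logarithmic factors are hidden.

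## 1 Introduction

Principal Component Analysis (PCA) looks for a rank $k$ projection $P$ that retains as much as possible of the squared norm of the data. In the online problem (Warmuth and Kuzmin, 2008), the algorithm commits to $P_t$, sees a point $x_t$ of the unit ball, and gains $\|P_tx_t\|^2$. Its regret is its expected shortfall against the best fixed projection. For $n\ge2k$ and $T\ge k$, the minimax regret is $\Theta(\sqrt{kT})$ (Nie et al., 2013).

Kotłowski and Warmuth (2015) obtain regret $O(n^{1/4}\sqrt{kT})$ by following the leader of a covariance matrix perturbed with Gaussian noise. They present this as a matrix version of Random Walk Perturbation (Devroye et al., 2013), an algorithm designed to change its prediction rarely. Their method can be made to do the same. One new point barely changes the distribution of the perturbed matrix, so consecutive predictions can be coupled to agree most of the time. With $S\le n^{1/4}\sqrt{kT}$ expected switches, the regret is $O(k\sqrt n\,T/S)$.

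There is a reason to suspect that some dependence on $n$ is necessary. The best expert changes only occasionally, whereas principal components can rotate into a new direction in every trial. Hiding a rotation in an unknown direction seems to require noise in all directions.

In this paper we show that the suspicion is correct for a large class of algorithms and false in general. Call an algorithm *covariance-based* if the distribution of $P_t$ depends only on $t$ and $\sum_{i<t}x_ix_i^\top$. For $n\ge16k$, any such algorithm satisfies
$$\text{regret}+\text{switches}=\Omega\big(\min\{T,(k^2nT)^{1/3}\}\big).$$
At $T\approx k\sqrt n$ this matches the Gaussian bound. On the other hand, we give an explicit algorithm with at most $S$ switches and regret $O(\sqrt{kT}+kT/S)$, and we show that this is optimal. In particular, $\Theta(\sqrt{kT})$ switches are necessary and sufficient for the minimax regret when $T$ is large compared with $k$.

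**Related work.** For finitely many experts, optimal trade-offs between regret and switches are due to Kalai and Vempala (2005), Geulen et al. (2010) and Altschuler and Talwar (2018). Our Theorem 2 adapts the block argument used in that setting. The bounds for general convex problems (Sherman and Koren, 2021; Agarwal et al., 2023) are polynomial in the dimension. Running gradient descent on $S$ batches avoids the dimension but gives only $O(T\sqrt{k/S})$.

Dwork et al. (2014) used Gaussian perturbations for private PCA, and Theorem 3 is in the spirit of their tracing lower bound. The faster eigenvector algorithms based on rank-one perturbations (Garber et al., 2015), compression (Allen-Zhu and Li, 2017) and sketching (Carmon et al., 2019) are covariance-based, so Theorem 3 applies to them. Woodruff and Zhou (2026) limit the changes of a subspace chosen after seeing each point, which is an approximation problem rather than a prediction problem.

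Our algorithm borrows two ideas. Weights with inverse-square tails come from the $\ell_{1/2}$ matrix regularizer of Allen-Zhu, Liao and Orecchia (2015). Implementing a convex combination by a rare switch appears in Hazan and Kale (2012).

**New conjecture.** One switch of our algorithm may replace all $k$ directions. We conjecture that the same regret is achievable when each of the $S$ switches may replace only one direction.

## 2 Problem setting

The points $x_1,\dots,x_T\in\mathbb R^n$ satisfy $\|x_t\|\le1$ and are fixed in advance. The horizon $T$ is known. The algorithm chooses a random rank $k$ projection $P_t$ after seeing $x_1,\dots,x_{t-1}$. Its regret is
$$\mathcal R=\lambda_{1:k}\Big(\sum_t x_tx_t^\top\Big)-\sum_t\mathbb E[x_t^\top P_tx_t],$$
where $\lambda_{1:k}$ is the sum of the $k$ largest eigenvalues. A *switch* is a trial with $P_{t+1}\ne P_t$.

The convex hull of the rank $k$ projections is $\{V:0\preceq V\preceq I,\ \operatorname{tr}V=k\}$. Call $V$ *legal* if $0\preceq V\preceq I$ and $\operatorname{tr}V\le k$. To *sample from* a legal $V$ means to draw a rank $k$ projection $P$ with $\mathbb EP\succeq V$.

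Scalar functions act on symmetric matrices through their eigenvalues, and $h_+=\max\{h,0\}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbols $\lesssim$ and $\asymp$ hide only absolute constants.

The Gaussian trade-off above is obtained as follows. Freeze the noise of Kotłowski and Warmuth at standard deviation $\sigma$. Adding $x_tx_t^\top$ moves the law of the perturbed matrix by $O(1/\sigma)$ in total variation. A maximal coupling therefore gives $O(T/\sigma)$ expected switches, and their proof gives regret $O(T/\sigma+k\sigma\sqrt n)$.

## 3 The algorithm

Suppose that the current prediction has mean $W$ and that we want to move the mean to $W^+$. We can do so by resampling, with probability $\eta$, from
$$V=W+(W^+-W)/\eta, \tag{1}$$
provided that $V$ is legal. This fails when $W$ rotates into a direction where it has no weight. We therefore give some weight to eigenvalues below the $k$-th. Too much of this weight costs regret, and too little costs switches.

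To save switches, we update $W$ only at the ends of adaptively chosen *windows*. We pay for the delay with occasional *excursions* toward a recent data point. A window stays open only while its points are correlated enough for the excursions to cover that cost.

The algorithm uses a small constant $d_0\le1/2$ and a large constant $\Lambda\ge1$, both fixed in the proofs. It has an integer parameter $\ell$ with
$$\ell\ge d_0^{-7/3},\qquad \ell^2\ge T/k,\qquad 4k\ell\le T. \tag{2}$$
It maintains a matrix $\Sigma$, initially $4\ell$ times an arbitrary rank $k$ projection.

**Stages.** Windows are grouped into stages with levels $M=4\ell,8\ell,16\ell,\dots$. Every window starts with $M\le\lambda_k(\Sigma)<2M$. In the stage of level $M$, put
$$N=\frac{3T}{kM},\qquad \beta=\ell N^{-4/7},\qquad \omega(h)=\frac{\beta}{\beta+|h|},\qquad \delta=\omega(M/4),$$
and define a smooth threshold by
$$f(h)=\frac12\Big(\frac{(\omega(h)-\delta)_+}{1-\delta}\Big)^2\quad(h\le0),\qquad f(h)=1-f(-h)\quad(h\ge0).$$
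Thus $f$ is nondecreasing, equals $0$ below $-M/4$, and equals $1$ above $M/4$.

**Windows.** At the start of a window, let $\mu$ be the largest number with $\operatorname{tr}f(\Sigma-\mu I)=k$, and set $W=f(\Sigma-\mu I)$. Then $|\mu-\lambda_k(\Sigma)|\le M/4$, so $\mu\in[3M/4,9M/4]$. For $s\ge0$, define
$$\gamma(s)=\Big(1+\frac sM\Big)^{-1},\qquad \psi(s)=\Big(1+\frac sM+\frac{(\mu-s)_+}{\beta}\Big)^{-1}.$$
Number the points seen in the window $x_1,\dots,x_m$, let $Y=\sum_{t\le m}x_tx_t^\top$, and track
$$g=\operatorname{tr}(\psi(\Sigma)^2Y),\qquad q^2=\sum_{i,t\le m}\big(x_i^\top(I-W)x_t\big)^2,\qquad d=\frac{\|\gamma(\Sigma)Y\psi(\Sigma)\|_F}{\beta}.$$
The window closes after the first trial at which the game ends or one of the following holds:
$$\text{(A) } m=\ell,\qquad\text{(B) } d\ge d_0,\qquad\text{(C) } q^2/\ell\le\Lambda mg/\beta.$$

**Predictions.** The algorithm stores a *base* projection, which is sampled from $W$ at the start of each stage. In each window it draws $\tau$ uniformly from $\{1,\dots,\ell\}$ and predicts with the base through trial $\tau$ of the window. In the remaining trials, if there are any, it predicts with one sample from
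$$W+yy^\top-\|y\|^2Q,\qquad y=(I-W)x_\tau. \tag{3}$$
Here $Q$ is the part of $W$ on the eigenvectors of $\Sigma$ with eigenvalue below $2M$, normalized to trace one. At most $k-1$ eigenvectors are excluded, so this part has trace at least one and $Q\preceq W$. Also $yy^\top\preceq I-W$. Hence (3) is legal.

**Updates.** When a window closes, add $Y$ to $\Sigma$. If trials remain, apply the first rule that fits.

1. If $\lambda_k(\Sigma)\ge2M$, start the next stage.
2. If the sum of $q^2$ over the windows of this stage is at least $4\ell kM$, add to $\Sigma$ its top $k$ projection multiplied by $M$, and start the next stage.
3. Otherwise, let $\mu+\nu$ and $W^+$ be the next values of $\mu$ and $W$. Note that $\nu\ge0$. With probability $\eta=\min\{1,\Lambda(d+\nu\sqrt k/\beta)\}$, resample the base from $V_+/(1+\delta^2)$, where $V$ is given by (1).

If $\eta=0$, then $Y=0$ and nothing changes. Since $\|Y\|\le\ell\le M/4$, the rules preserve $M\le\lambda_k(\Sigma)<2M$. The windows and stages depend only on the data.

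We have $q\le m\le\ell$, so rule 2 adds total trace at most $T/4$. Thus $\operatorname{tr}\Sigma\le3T$ throughout, and at most $2kN$ eigenvalues exceed $M/2$. Using $kM\le\operatorname{tr}\Sigma$, $\delta\le4\beta/M$ and (2), we get
$$1\le N\le\ell,\qquad 1/d_0\le\beta\le\ell,\qquad \delta\le\tfrac12,\qquad \delta^2N\le1,\qquad \delta^2T\lesssim k\ell^2/M. \tag{4}$$

The analysis starts from some scalar estimates, whose elementary proof is in the Appendix.

**Lemma 1.** *Let $a(s)=\sqrt{f(s-\mu)}$ and $\bar a(s)=\sqrt{1-f(s-\mu)}$. For $\varphi\in\{a,\bar a\}$, $s,s'\ge0$ and $0\le\nu\le\beta$:*

1. $\psi(s)\asymp(a(s)+\delta)\gamma(s)$;
2. $|a(s)-a(s')|\lesssim\beta^{-1}|s-s'|\,\psi(s)\psi(s')$;
3. $|\varphi(s)-\varphi(s')|\lesssim\beta^{-1}|s-s'|\,\big(\psi(s)\gamma(s')+\gamma(s)\psi(s')\big)(\varphi(s)+\delta)$;
4. $|(\mu-s)_+-(\mu-s')_+|\lesssim|s-s'|\,\gamma(s')$;
5. $\Big|\dfrac{\varphi(s-\nu)+\delta}{\varphi(s)+\delta}-1\Big|\lesssim\dfrac\nu\beta\,(a(s)+\delta)\,\mathbf 1[s>M/2]$.

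We pass to matrices by a standard divided-difference identity. If $\Sigma$ and $\Sigma'=\Sigma+Z$ have eigenpairs $(s_j,u_j)$ and $(s_i',u_i')$, then for any function $\varphi$,
$$u_i'^\top\big(\varphi(\Sigma')-\varphi(\Sigma)\big)u_j=\big(\varphi(s_i')-\varphi(s_j)\big)u_i'^\top u_j,\qquad u_i'^\top Zu_j=(s_i'-s_j)\,u_i'^\top u_j. \tag{5}$$

From now on, $\Sigma,\mu,W$ refer to the start of a window and $Y,m,g,q,d$ to its end. A subscript "$-$" denotes the value before its last trial. Condition (C) did not close the window earlier and $q_-\le q$, so
$$m_-g_-/\beta\le q_-^2/(\Lambda\ell)\le q^2/(\Lambda\ell). \tag{6}$$

**Lemma 2.** *If $d_0$ is small enough, every window has the following properties, with constants independent of $\Lambda$.*

- *(a) $d\le2d_0$, $g\le2\beta$, and $\beta d\le\sqrt{2gq}+g$.*
- *(b) $\frac49\psi(\Sigma)^2\preceq\psi(\Sigma+Z)^2\preceq4\psi(\Sigma)^2$ for $Z=Y_-$ and for $Z=rY$, $0\le r\le1$.*
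- *(c) For $\varphi\in\{a,\bar a\}$, we have $\varphi(\Sigma+Y)+\delta I=(I+B_1)(\varphi(\Sigma)+\delta I)$ with $\|B_1\|_F\lesssim d$.*
- *(d) $\operatorname{tr}f(\Sigma+Y-\mu I)\lesssim k$.*

*Proof.* (a) One trial changes $d$ by at most $1/\beta\le d_0$, and $g$ by at most $1$. Also $g_-\le\beta$ by (6). For the last claim, use $\gamma(\Sigma)^2\preceq2(I-W)+\psi(\Sigma)^2$ and $q=\|Y^{1/2}(I-W)Y^{1/2}\|_F$ to get
$$(\beta d)^2\le\|\gamma(\Sigma)Y^{1/2}\|^2\,g\le(2q+g)g.$$

(b) Write $\psi,\gamma$ for the matrices evaluated at $\Sigma$, and $\tilde\psi,\tilde\gamma$ for those at $\Sigma'=\Sigma+Z$. Since $\tilde\gamma\gamma^{-1}=I-\tilde\gamma Z/M$, we have $\|\tilde\gamma Z\psi\|_F\le2\|\gamma Z\psi\|_F$. Consider
$$K=\tilde\psi^{-1}\psi-I=Z\psi/M+\beta^{-1}\big[(\mu I-\Sigma')_+-(\mu I-\Sigma)_+\big]\psi.$$
The first term has norm at most $1/4$. By (5) and Lemma 1.4, the second has norm $\lesssim\|\tilde\gamma Z\psi\|_F/\beta\le4d_0$. For small $d_0$ we get $\|K\|\le1/2$, and (b) follows from $\tilde\psi=\psi(I+K)^{-1}$.

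(c) Take $Z=Y$. By (5) and Lemma 1.3,
$$\|B_1\|_F\lesssim\beta^{-1}\big(\|\tilde\gamma Y\psi\|_F+\|\gamma Y\tilde\psi\|_F\big)\le4d.$$

(d) Lemma 1.2 gives $f'(s-\mu)\lesssim\psi(s)^2/\beta$. Hence, by (b),
$$\operatorname{tr}f(\Sigma+Y-\mu I)-k=\int_0^1\operatorname{tr}\big(f'(\Sigma+rY-\mu I)Y\big)\,dr\lesssim g/\beta\le2.\qquad\blacksquare$$

**Lemma 3.** *If $\Lambda$ is large enough, the matrix sampled in rule 3 is legal, and in every window the base has mean $\succeq W/(1+\delta^2)$.*

*Proof.* If $\eta=1$, then $V=W^+$ is legal. Suppose that $0<\eta<1$, so that $\nu\le\beta$. For $\varphi\in\{a,\bar a\}$, put $A=\varphi(\Sigma)$ and $A^+=\varphi(\Sigma+Y-\nu I)$. By Lemma 1.5,
$$A^++\delta I=(I+B_2)(\varphi(\Sigma+Y)+\delta I),$$
where
$$\|B_2\|_F^2\lesssim\frac{\nu^2}{\beta^2}\big(\operatorname{tr}f(\Sigma+Y-\mu I)+2kN\delta^2\big)\lesssim\frac{k\nu^2}{\beta^2}.$$
Combining this with Lemma 2(c) gives $A^+=A+B(A+\delta I)$, where $B=B_1+B_2+B_2B_1$. For large $\Lambda$ we have $\|B\|_F\le\eta/4$. Thus, for every vector $z$,
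$$\|A^+z\|^2\ge\|Az\|^2+2\langle Az,BAz\rangle+2\delta\langle Az,Bz\rangle\ge(1-\eta)\|Az\|^2-\frac{2\delta^2}\eta\|Bz\|^2.$$

For $\varphi=a$ this says $V\succeq-2\delta^2\eta^{-2}B^\top B$. Since $\operatorname{tr}V=k$, we get $\operatorname{tr}V_+\le k+\delta^2$. For $\varphi=\bar a$ it gives $V\preceq(1+\delta^2)I$. This proves legality. The claim about the mean follows by induction within the stage, because $(1-\eta)W+\eta V_+\succeq W^+$. ∎

We can now prove the main upper bound.

**Theorem 1.** *For all $1\le k\le n$ and every sequence of points:*

- *Under (2), the algorithm has regret $O(k\ell)$ and makes $O(T/\ell)$ switches in expectation.*
- *For every $T$ and every integer $S\ge1$, there is an algorithm that never makes more than $S$ switches and has*
$$\mathcal R\lesssim\min\{T,\ \sqrt{kT}+kT/S\}.$$

*Proof.* We compare the gain with the growth of a potential, and then bound the total movement.

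*The potential.* In a given stage, let $F(h)=\int_{-\infty}^hf$ and
$$\Psi(\Sigma)=\min_{z\in\mathbb R}\{kz+\operatorname{tr}F(\Sigma-zI)\}.$$
The algorithm's $\mu$ attains this minimum. We have $0\le F(h)-h_+\le\beta\omega(h)/2$, and $F(h)=h_+$ for $|h|\ge M/4$. In particular $\Psi\ge\lambda_{1:k}$.

At the start of the stage, try $z=\lambda_k(\Sigma)+\beta\sqrt N$. Then $kz+\operatorname{tr}(\Sigma-zI)_+\le\lambda_{1:k}(\Sigma)+k\beta\sqrt N$. Replacing $h_+$ by $F(h)$ adds at most $\beta/2$ for each of the top $k$ eigenvalues. At most $2kN$ other eigenvalues contribute, each by at most $\beta/(2\sqrt N)$. Hence
$$\Psi(\Sigma)\le\lambda_{1:k}(\Sigma)+3k\ell N^{-1/14}. \tag{7}$$

*The gain in one window.* By convexity of $\operatorname{tr}F$,
$$\Psi(\Sigma+Y)-\Psi(\Sigma)\le\operatorname{tr}\big(f(\Sigma+Y_--\mu I)Y_-\big)+x_m^\top f(\Sigma+Y-\mu I)x_m.$$
By Lemma 2(c), the last term is at most $x_m^\top Wx_m+O(d)$. For the first term, write $\psi=\psi(\Sigma)$ and $\tilde\psi=\psi(\Sigma+Y_-)$. Then (5), Lemma 1.2 and Lemma 2(b) give
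$$\operatorname{tr}\big((f(\Sigma+Y_--\mu I)-W)Y_-\big)\lesssim\frac{\operatorname{tr}(\tilde\psi Y_-\psi Y_-)}\beta\le\frac1\beta\sum_{i,t<m}\|\tilde\psi x_t\|\,\|\psi x_t\|\le\frac{2m_-g_-}\beta.$$
Therefore
$$\Psi(\Sigma+Y)-\Psi(\Sigma)\le\operatorname{tr}(WY)+O(m_-g_-/\beta+d).$$

Let $\Gamma$ be the algorithm's expected gain in the window. By Lemma 1.1, $Q$ is at most a constant multiple of $\psi^2$. Lemma 3 and (3) then give
$$\begin{aligned}\Gamma&\ge\operatorname{tr}(WY)-\delta^2m+\frac1\ell\sum_{i<t\le m}\Big[\big(x_i^\top(I-W)x_t\big)^2-x_t^\top Qx_t\Big]\\&\ge\operatorname{tr}(WY)-\delta^2m+\frac{q^2}{2\ell}-O\Big(\frac{m_-g_-+m}{\ell}\Big).\end{aligned}$$
Using (6) and $\beta\le\ell$, and fixing $\Lambda$ large enough, we obtain
$$\Psi(\Sigma+Y)-\Psi(\Sigma)\le\Gamma-\frac{q^2}{4\ell}+\delta^2m+O\Big(d+\frac m\ell\Big). \tag{8}$$

*Sums over one stage.* Since $\mu$ is nondecreasing within a stage, $\sum\nu\le3M/2$. Rule 2 ensures that $\sum q^2\le4\ell kM+\ell^2\le5\ell kM$. We claim that also
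$$\sum g\lesssim kM=3T/N. \tag{9}$$

Let $\theta(h)=f(h)(1+h_+/M)^{-2}$ and $\Theta(h)=\int_{-\infty}^h\theta$. Then $0\le\Theta\le2Mf$. Lemma 1.1 gives $\psi(s)^2\lesssim\theta(s-\mu)+\delta^2$. By Lemma 2(b),
$$g\lesssim\int_0^1\operatorname{tr}\big(\psi(\Sigma+rY)^2Y\big)dr\lesssim\operatorname{tr}\Theta(\Sigma+Y-\mu I)-\operatorname{tr}\Theta(\Sigma-\mu I)+\delta^2m.$$
These differences telescope, except for the changes of $\mu$. By Lemma 2(d), raising $\mu$ by $\nu$ lowers the trace of $\Theta$ by $O(k\nu)$, and the final trace is $O(kM)$. Since $\delta^2T\lesssim kM$, this proves (9).

*Total movement.* In the whole game, at most $T/\ell+1$ windows are closed by (A) or by the horizon. Each has $d\le1$. We treat the other windows stage by stage, using $\beta d\le\sqrt{2gq}+g$. First,
$$\sum\frac{g+\nu\sqrt k}{\beta}\lesssim\frac{kM}\beta\lesssim\frac T\ell N^{-3/7}.$$

A window closed by (B) has $d\lesssim d^{4/3}\lesssim(gq)^{2/3}\beta^{-4/3}+g/\beta$. By Hölder's inequality,
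$$\beta^{-4/3}\sum(gq)^{2/3}\le\beta^{-4/3}\Big(\sum g\Big)^{2/3}\Big(\sum q^2\Big)^{1/3}\lesssim\frac{kM\ell^{1/3}}{\beta^{4/3}}\lesssim\frac T\ell N^{-5/21}.$$

A window closed by (C) has $q^2\lesssim N^{4/7}mg$. Summing over these windows,
$$\frac1\beta\sum\sqrt{gq}\lesssim\frac{N^{1/7}}\beta\Big(\sum g\Big)^{3/4}\Big(\sum m\Big)^{1/4}\lesssim\frac T\ell N^{-1/28}.$$

The value of $N$ halves from one stage to the next and never drops below $1$. So all these bounds sum geometrically, and over the whole game
$$\sum\big(d+\nu\sqrt k/\beta\big)\lesssim T/\ell. \tag{10}$$

*Regret and switches.* The final $\Sigma$ dominates the data covariance, and initially $\lambda_{1:k}(\Sigma)=4k\ell$. Sum (8) over each stage, using (7) at its start and $\Psi\ge\lambda_{1:k}$ at its end. An application of rule 2 raises $\lambda_{1:k}$ by $kM$, which is cancelled by the terms $-q^2/(4\ell)$ of that stage. By (10), (4) and (2),
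$$\mathcal R\lesssim k\ell+\sum_{\text{stages}}\big(k\ell N^{-1/14}+\delta^2T\big)+\frac T\ell\lesssim k\ell.$$

A window has an excursion with probability at most $m/\ell$, and an excursion costs at most two switches. Rule 3 causes $O(T/\ell)$ expected switches by (10). There are $O(\log(T/\ell))$ stages. This proves the first claim.

*A hard budget.* Take $\ell=\lceil c\max\{\sqrt{T/k},T/S\}\rceil$ for a large constant $c$. If $T<k$ or $4k\ell>T$, a fixed projection already meets the bound. Otherwise (2) holds.

The number of switches is bounded by a sum of independent variables in $[0,3]$, one per window, whose total mean is at most $S/2$. By the Chernoff bound, this sum exceeds $S$ with probability at most $e^{-S/18}$. Freezing the prediction after $S$ switches therefore costs at most $Te^{-S/18}\le18T/S$. ∎

Compared with Gaussian perturbations, the factor $\sqrt n$ in the trade-off has disappeared. At $S=\lceil\sqrt{kT}\rceil$, so has the factor $n^{1/4}$ in both the regret and the number of switches.

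## 4 Lower bounds

Both bounds in this section allow the budget to hold only in expectation. The first shows that Theorem 1 is optimal.

**Theorem 2.** *Let $n\ge2k$ and $S\ge1$. An algorithm with at most $S$ expected switches on every sequence has worst-case regret $\gtrsim\min\{T,\sqrt{kT}+kT/S\}$.*

*Proof.* Use $b$ blocks of length $m$, followed by zero vectors. Each block repeats an independent uniform choice among the first $2k$ basis vectors. The first prediction of a block has expected gain at most $1/2$ on that vector. So the algorithm gains at most $m(b/2+S)$, and at most $b/2$ when $m=1$.

If $T<k$, take $m=1$ and $b=T$. The comparator gains $T$, which proves the claim.

Otherwise take $b\ge k$. Pair up the $2k$ vectors and let the comparator keep the more frequent one in each pair. The difference $D$ of the two block counts in a pair has $\mathbb ED^2=b/k$ and $\mathbb ED^4\le4(b/k)^2$. Hölder's inequality gives $\mathbb E|D|\ge\frac12\sqrt{b/k}$. So the comparator gains at least $m(b/2+\sqrt{kb}/4)$ in expectation.

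The choice $m=1$, $b=T$ gives regret at least $\sqrt{kT}/4$. Next let $b=\max\{k,\lceil64S^2/k\rceil\}$. If $b>T$, then $kT/S\le8\sqrt{kT}$ and we are done. If not, $m=\lfloor T/b\rfloor$ gives regret at least $\frac T{16}\sqrt{k/b}\gtrsim\min\{T,kT/S\}$. ∎

The second bound shows that no choice of noise based on the covariance matrix can achieve Theorem 1. It places no restriction on how predictions are coupled across trials.

**Theorem 3.** *There is a constant $c_0>0$ with the following property. Let $n\ge16k$ and $T\ge4k$. If a covariance-based algorithm has regret at most $R\le c_0T$ and at most $S$ expected switches on every sequence, then*
$$S\gtrsim\min\Big\{T,\ k\sqrt{nT/R}\Big\}.$$
*Consequently, for every value of $R$, we have $R+S\gtrsim\min\{T,(k^2nT)^{1/3}\}$.*

*Proof.* Conjugate the algorithm by one Haar-distributed orthogonal matrix. This preserves both guarantees. It also makes the law of each prediction invariant under every orthogonal map that commutes with the current covariance matrix.

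*The sequence.* Let $\kappa=k/T$ and $r=\lfloor T/(2k)\rfloor\ge\max\{2,1/(4\kappa)\}$. Begin by presenting each of $k$ orthonormal vectors $r$ times. From then on, maintain $k$ orthonormal *marked* eigenvectors of the covariance matrix $C$, all with eigenvalues at least $r$.

In each trial $kr<t<T$, choose a marked vector $v$ uniformly, and let $\lambda$ be its eigenvalue. Let $L$ be the span of the eigenvectors with eigenvalue at most $r/2$. Then $\dim L\ge n-8k\ge n/2$. Choose a uniform unit vector $e\in L$ and present $x_t=(v+e)/\sqrt2$. Finally set $x_T=0$.

The subspace $\mathbb Rv\oplus L$ is invariant under $C+x_tx_t^\top$. Its top eigenvalue $\lambda'$ lies in $[\lambda+\frac12,\lambda+1]$, with eigenvector $v+z$, where
$$z=(\lambda'-\lambda)(\lambda'I-C)^{-1}e\in L.$$
Replace the marked vector $v$ by the normalization of $v+z$. The number $\alpha=e^\top z$ satisfies
$$\frac1{4\lambda}\le\alpha\le\|z\|\le\frac2r\le\min\{1,8\kappa\}.$$
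Changing the sign of $e$ changes the sign of $z$ and preserves $\lambda'$ and $\alpha$.

*Small regret forces accuracy.* Below, expectations also average over a uniform choice among these trials, of which there are at least $T/4$. Put $P=P_t$ and $\varepsilon=\mathbb E[1-v^\top Pv]$.

The trace of $P$ outside the marked vectors has mean $k\varepsilon$. The component of $Pv$ orthogonal to $v$ has squared norm at most $1-v^\top Pv$. Hence
$$\mathbb E\|Pe\|^2\le2k\varepsilon/n\le\varepsilon/8,\qquad \mathbb E(v^\top Pe)^2\le2\varepsilon/n.$$
The average gain is thus at most $1/2-\varepsilon/4$, while the sum of the marked eigenvalues grows by at least $1/2$ per trial. In the first $kr$ trials the algorithm gains at most $kr$, which is the initial value of that sum. It follows that $\varepsilon\le16R/T$.

*Accuracy forces switches.* Consider the statistic
$$\xi(P)=(v+z)^\top P(e-\alpha v).$$
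Its two vectors are orthogonal. Reflection along $v+z$ commutes with the new covariance matrix and reverses the sign of $\xi$. So $\xi(P_{t+1})$ has a symmetric distribution.

Let $\sigma=4\sqrt{\varepsilon/n}+16\kappa$, and let $\operatorname{clip}$ denote truncation to $[-\sigma,\sigma]$. Then $\mathbb E\operatorname{clip}\xi(P_{t+1})=0$.

For $P=P_t$, write $\xi(P)=o-w+z^\top Pe$, where
$$o=v^\top Pe-\alpha z^\top Pv,\qquad w=\alpha\,v^\top Pv\ge0.$$
Here $o$ is odd in $e$ and $w$ is even. Averaging over the sign of $e$ gives
$$\mathbb E\operatorname{clip}\xi(P)\le\mathbb E|z^\top Pe|+\tfrac12\mathbb E\big[\operatorname{clip}(o-w)-\operatorname{clip}(o+w)\big].$$
The first term is at most $3\kappa\sqrt\varepsilon$, and the bracket is never positive.

If $\varepsilon\le1/16$, Markov's inequality shows that with probability at least $1/2$ we have all of
$$|v^\top Pe|\le4\sqrt{\varepsilon/n},\qquad v^\top Pv\ge1/2,\qquad \lambda\le4/\kappa.$$
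On this event $|o|+w\le\sigma$, so the bracket equals $-2w\le-\kappa/16$. For small $c_0$ we conclude that $\mathbb E\operatorname{clip}\xi(P_t)\le-\kappa/128$.

The two clipped statistics differ by at most $2\sigma$, and they differ only when the algorithm switches. Hence $\Pr(P_{t+1}\ne P_t)\ge\kappa/(256\sigma)$. This gives $S\gtrsim k/\sigma$, which is the first claim. For the second, either $R\ge\min\{c_0T,(k^2nT)^{1/3}\}$, or the first claim gives $S\gtrsim\min\{T,(k^2nT)^{1/3}\}$. ∎

## 5 Conclusions

We determined the minimax regret of standard online PCA under a switching budget, for every rank $k\le n/2$ and every horizon. It has the same order as when the data are restricted to coordinate vectors.

Attaining it requires more than the covariance matrix. For $T\ge k\sqrt n$, a covariance-based algorithm needs order $k\sqrt n$ switches to bring its average regret below a small constant, and Gaussian perturbations achieve this count. Our algorithm needs $O(k)$ switches.

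The guarantees concern expected regret against an oblivious sequence. The algorithm uses an eigendecomposition in every window, so it does not improve the running time. It remains open whether the same trade-off is possible in time $O(kn^2)$ per trial.

## Appendix A. Proof of Lemma 1

Put $h=s-\mu$ and $h'=s'-\mu$. The smaller of $a(s)$ and $\bar a(s)$ equals $(\omega(h)-\delta)_+/(\sqrt2(1-\delta))$. Since $a^2+\bar a^2=1$, the larger one has the smaller absolute derivative. So for both choices of $\varphi$,
$$\omega(h)\lesssim\varphi(s)+\delta,\qquad \Big|\frac{d\varphi}{ds}\Big|\lesssim\frac{\omega(h)^2}\beta\,\mathbf 1[|h|<M/4]\quad\text{a.e. on }\mathbb R. \tag{11}$$

*Part 1.* For $s\ge\mu$ we have $\psi=\gamma$ and $a+\delta\asymp1$. For $0\le s<\mu$ we have $\gamma\asymp1$ and $\omega(h)\ge\delta/9$, so $\psi\asymp\omega(h)\asymp a+\delta$.

*Parts 2 and 3.* If both $s$ and $s'$ are at least $3M$, the left sides vanish.

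Suppose one is below $3M$ and the other, say $u$, exceeds $6M$. Then $\psi(u)=\gamma(u)$ and $|s-s'|\gamma(u)\gtrsim M$. At the smaller point, $\gamma\gtrsim1$ and $\psi\gtrsim\beta/M$. Also $\delta\gtrsim\beta/M$. So both right sides are $\gtrsim1$.

In the remaining case $s,s'\le6M$. There $\gamma\asymp1$ and $\psi\gtrsim\omega(h)$, with $\psi\asymp1$ when $h\ge0$. Integrating (11) gives
$$|\varphi(s)-\varphi(s')|\lesssim\frac{|s-s'|}\beta\cdot\begin{cases}\omega(h)\,\omega(h')&\text{if }hh'\ge0,\\ \min\{\omega(h),\omega(h')\}&\text{if }hh'<0.\end{cases}$$
In the first line the integral of $\omega^2/\beta$ is evaluated exactly. In the second it is at most $\min\{2,|s-s'|/\beta\}$, and $|h|,|h'|\le|s-s'|$. Both parts now follow from these facts and the first inequality in (11).

*Part 4.* If $s'\le6M$, then $\gamma(s')\ge1/7$. Otherwise the left side is at most $3M$, and it is nonzero only when $s<\mu$. In that case $|s-s'|\gamma(s')\gtrsim M$.

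*Part 5.* By (11), the derivative of $\ln(\varphi+\delta)$ has absolute value $\lesssim\beta^{-1}(a(s)+\delta)\mathbf 1[s>M/2]$. This bound is nondecreasing in $s$. Integrate it over $[s-\nu,s]$ and exponentiate, using $\nu\le\beta$. ∎
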